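# CONVERGENCE OF THE STRONGLY CONVEX BLOCK IN THE PARTIAL PROXIMAL METHOD OF MULTIPLIERS WITH FINITELY MANY CONSTRAINTS AND NO DUALITY GAP

Claude

*Autonomous unpublished manuscript*

**Abstract** The two partial proximal methods of multipliers of Ibaraki and Fukushima minimize $f(x)+g(y)$ under linear constraints, where $f$ is convex and $g$ is strongly convex. Their convergence theory requires a Kuhn-Tucker point. For finitely many constraints and summable tolerances, we prove that the $y$-iterates converge to the optimal $y$ whenever the primal and dual optimal values are finite and equal and the proximal parameters have infinite sum. Multipliers need not exist, and the solution set may be unbounded. If it is empty, the limit is the common limit of the $y$-components of all minimizing sequences. Examples show that neither hypothesis can be omitted, and that the result fails when $x$ and the constraints are both infinite dimensional.

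## 1. Introduction

Multiplier methods for convex programming are commonly analyzed through the proximal point algorithm [11]. Ha [7] allowed the proximal term to act on only some of the variables, and Ibaraki and Fukushima [8] derived two implementable methods from this idea. Such degenerate proximal terms have since been studied in general form [3, 9]. The convergence theorems of these papers presuppose a zero of the underlying monotone mapping, that is, a primal solution together with a Lagrange multiplier.

Let $\mathcal X,\mathcal Y,\mathcal P$ be nonzero real Hilbert spaces, $A_1:\mathcal X\to\mathcal P$ and $A_2:\mathcal Y\to\mathcal P$ bounded linear mappings, and $b\in\mathcal P$. Let $f$ and $g$ be closed proper convex functions, with $g-\frac\beta2|\cdot|^2$ convex for some $\beta>0$. We study the problem

$$\begin{array}{ll}\text{minimize}& f(x)+g(y)\\ \text{subject to}& A_1x+A_2y=b.\end{array}\tag{1.1}$$

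Its Lagrangian and dual function are

$$\ell(x,y,p)=f(x)+g(y)-\langle p,A_1x+A_2y-b\rangle,\qquad d(p)=\inf_{x,y}\ell(x,y,p).$$

Put $\nu=\min\{\dim\mathcal X,\dim\mathcal P\}$. In [8] all spaces are Euclidean, so that $\nu<\infty$.

Theorems 1 and 2 of [8] assume that (1.1) stays solvable under every small linear perturbation of the objective and every small change of $b$. This forces a Kuhn-Tucker point to exist. Our aim is to work with the much weaker condition

$$\inf\{f(x)+g(y)\mid A_1x+A_2y=b\}=\sup_p d(p)\in R,\tag{1.2}$$

where neither extremum has to be attained. We keep the algorithms and approximation criteria of [8], denote the proximal parameters by $\gamma^{(\mu)}$, and prove the following.

- If (1.2) holds, $\nu<\infty$ and $\sum\gamma^{(\mu)}=\infty$, then the whole sequence $\{y^{(\mu)}\}$ converges in norm to the optimal $y$ (Theorem 1).
- More generally, if $\nu<\infty$ and $\sum\gamma^{(\mu)}=\infty$, any primal feasible $(\hat x,\hat y)$ and dual feasible $\hat p$ with gap $\Delta$ satisfy $\limsup|y^{(\mu)}-\hat y|\le C\nu\sqrt{\Delta/\beta}$, where $C$ is an absolute constant (Theorem 1).
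- If (1.2) holds and $\sum(\gamma^{(\mu)})^2=\infty$, the Kuhn-Tucker residual tends to zero. In Euclidean spaces, the conclusion of [8] then holds whenever a Kuhn-Tucker point exists (Theorem 2).

Theorem 1 is the main result. To our knowledge it is new even for Euclidean spaces, exact computation and a constant parameter. Without a Kuhn-Tucker point the primal-dual iterates can escape to infinity, and the usual distance argument is unavailable. We show instead that they can move substantially on only a limited number of time scales, proportional to $\nu$.

Section 2 collects facts on the proximal point algorithm, and Section 3 recalls the two methods. Section 4 contains the estimate on time scales, from which the convergence theorems are derived in Section 5. Section 6 gives counterexamples, Section 7 an application, and Section 8 a comparison with related work.

## 2. Preliminaries

Let $M$ be a maximal monotone mapping on a Hilbert space. Its resolvents $J_\lambda=(\mathrm{Id}+\lambda M)^{-1}$, $\lambda>0$, are single-valued and everywhere defined [2], and $(w-J_\lambda w)/\lambda\in M(J_\lambda w)$. For $v\in M(w)$ and $v'\in M(w')$, monotonicity gives

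$$|w-w'|^2+\lambda^2|v-v'|^2\le|(w+\lambda v)-(w'+\lambda v')|^2.\tag{2.1}$$

Hence $J_\lambda$ and $\mathrm{Id}-J_\lambda$ are nonexpansive, and

$$|w-J_\lambda w|\le\lambda|v|\qquad\text{for } v\in M(w).\tag{2.2}$$

An *orbit* is a sequence $w_k=J_{\gamma_k}w_{k-1}$, $k\ge1$, with $\gamma_k>0$ and $w_0$ arbitrary. We write

$$v_k=\frac{w_{k-1}-w_k}{\gamma_k}\in M(w_k),\qquad t_k=\sum_{i=1}^k\gamma_i,\qquad \Gamma_k=\Big(\sum_{i=1}^k\gamma_i^2\Big)^{1/2},$$

and let $w(t)$ be the piecewise linear curve with $w(t_k)=w_k$. By (2.2), $|v_k|$ is nonincreasing. For every point $c$,

$$2\gamma_k\langle v_k,w_k-c\rangle\le|w_{k-1}-c|^2-|w_k-c|^2.\tag{2.3}$$

In a product space, (2.3) also holds for each component separately.

We measure motion on the time scale $\lambda$ by

$$K(\lambda,w)=\inf\{|w-w'|+\lambda|v'|\mid v'\in M(w')\}.$$

Clearly $K(4\lambda,w)\le4K(\lambda,w)$. This is the $K$-functional of nonlinear interpolation theory, and its comparison with resolvents and semigroups goes back to D. Brézis [4]; see also [6]. We prove the discrete statements that we need.

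**Proposition 1** *For every orbit and every $\lambda>0$, the following hold.*

*(i) $|w-J_\lambda w|\le K(\lambda,w)\le2|w-J_\lambda w|$ for all $w$.*

*(ii) $K(\lambda,w_k)$ is nonincreasing in $k$.*

*(iii) $|w(t)-w(t')|\le2K(\lambda,w_0)$ whenever $|t-t'|\le\lambda$.*

*(iv) $\Gamma_k|v_k|\le K(\Gamma_k,w_0)$ for $k\ge1$.*

*(v) If $t_l-t_i\ge\lambda$, then $|w_r-w_i|\ge K(\lambda,w_i)/4$ for some $r$ with $i<r\le l$.*

**Proof.** Let $v'\in M(w')$. Nonexpansiveness of $\mathrm{Id}-J_\lambda$ and (2.2) give $|w-J_\lambda w|\le|w-w'|+\lambda|v'|$. This is the first inequality in (i). The choice $w'=J_\lambda w$ gives the second.

Let $\{w'_k\}$ be the orbit starting at $w'$ with the same parameters. Then $|w_k-w_k'|\le|w_0-w'|$ and $|v_k'|\le|v'|$. Hence $K(\lambda,w_1)\le K(\lambda,w_0)$, and (ii) follows by restarting the orbit. The curve $w'(t)$ has speed at most $|v'|$ and stays within $|w_0-w'|$ of $w(t)$, which proves (iii). By (2.1), $\sum_i\gamma_i^2|v_i-v_i'|^2\le|w_0-w'|^2$. Therefore

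$$\Gamma_k|v_k|\le\Big(\sum_{i\le k}\gamma_i^2|v_i|^2\Big)^{1/2}\le|w_0-w'|+\Gamma_k|v'|,$$

which proves (iv).

For (v), put $c=J_\lambda w_i$ and $z=w_i-c$. Monotonicity and (2.3) yield

$$\sum_{q=i+1}^l\gamma_q\langle z,w_q-c\rangle\le\lambda\sum_{q=i+1}^l\gamma_q\langle v_q,w_q-c\rangle\le\frac\lambda2|z|^2.$$

So $\langle z,w_r-c\rangle\le|z|^2/2$ for some $r$, that is, $\langle z,w_i-w_r\rangle\ge|z|^2/2$. Thus $|w_r-w_i|\ge|z|/2\ge K(\lambda,w_i)/4$. □

## 3. Algorithms

Both methods of [8] start from an arbitrary $(x^{(0)},p^{(0)})$. They use parameters $\gamma^{(\mu)}>0$ and tolerances $\epsilon^{(\mu)}\ge0$. Throughout the paper we assume $\sum\epsilon^{(\mu)}<\infty$, and we put

$$\delta^{(\mu)}=\min\{1/\gamma^{(\mu)},\beta\}\,\epsilon^{(\mu)}.$$

Within iteration $\mu$ we abbreviate $\gamma=\gamma^{(\mu)}$. Define

$$X^{(\mu)}(p)=\arg\min_x\Big\{f(x)-\langle p,A_1x\rangle+\frac1{2\gamma}|x-x^{(\mu)}|^2\Big\},\qquad Y(p)=\arg\min_y\{g(y)-\langle p,A_2y\rangle\}.$$

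**Algorithm PPMOM$_1$**

Step 1: Find $(x^{(\mu+1)},y^{(\mu+1)})$ at which $\mathrm{dist}(0,\partial\phi)\le\delta^{(\mu)}$, where

$$\phi(x,y)=\ell(x,y,p^{(\mu)})+\frac1{2\gamma}|x-x^{(\mu)}|^2+\frac\gamma2|A_1x+A_2y-b|^2.$$

Step 2: Put $p^{(\mu+1)}=p^{(\mu)}-\gamma(A_1x^{(\mu+1)}+A_2y^{(\mu+1)}-b)$.

**Algorithm PPMOM$_2$**

Step 1: Find $p^{(\mu+1)}$ at which $|\nabla\psi|\le\delta^{(\mu)}$, where $\psi$ is the regularized dual function, whose gradient is

$$\nabla\psi(p)=\frac1\gamma(p^{(\mu)}-p)-\big(A_1X^{(\mu)}(p)+A_2Y(p)-b\big).$$

Step 2: Put $x^{(\mu+1)}=X^{(\mu)}(p^{(\mu+1)})$ and $y^{(\mu+1)}=Y(p^{(\mu+1)})$.

The Kuhn-Tucker points of (1.1) are the zeros of

$$T_\ell(x,y,p)=(\partial f(x)-A_1^*p)\times(\partial g(y)-A_2^*p)\times\{A_1x+A_2y-b\}.$$

As in [3, 9], we eliminate the variable that has no proximal term. For $w=(x,p)$, write $Y(w)=Y(p)$ and

$$M(w)=(\partial f(x)-A_1^*p)\times\{A_1x+A_2Y(p)-b\}.\tag{3.1}$$

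Since $A_2^*p\in\partial g(Y(p))$ and $\partial g$ is strongly monotone with modulus $\beta$, the mapping $Y$ is Lipschitz continuous and $A_2Y$ is monotone. Thus $M$ is the sum of $\partial f\times\{0\}$ and a continuous, everywhere defined monotone mapping. It is therefore maximal monotone [2].

**Proposition 2** *Let $w^{(\mu)}=(x^{(\mu)},p^{(\mu)})$ and $y^{(\mu)}$ be generated by either algorithm. There are vectors $v^{(\mu+1)}\in M(w^{(\mu+1)})$ and $\eta^{(\mu)}$ such that*

$$w^{(\mu+1)}+\gamma^{(\mu)}v^{(\mu+1)}=w^{(\mu)}+\gamma^{(\mu)}\eta^{(\mu)},\qquad\sum_\mu(1+\gamma^{(\mu)})|\eta^{(\mu)}|<\infty.\tag{3.2}$$

*Moreover,*

$$\beta|y^{(\mu+1)}-Y(w^{(\mu+1)})|\le\mathrm{dist}\big(A_2^*p^{(\mu+1)},\partial g(y^{(\mu+1)})\big)\le\beta\epsilon^{(\mu)}.\tag{3.3}$$

**Proof.** Let $(x,y,p)$ be the new iterate. In PPMOM$_1$ there is $(\omega_1,\omega_2)$ of norm at most $\delta^{(\mu)}$ with

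$$\omega_1+\frac1\gamma(x^{(\mu)}-x)\in\partial f(x)-A_1^*p,\qquad\omega_2\in\partial g(y)-A_2^*p.$$

Strong monotonicity of $\partial g$ gives (3.3), and the equation in (3.2) holds with $\eta^{(\mu)}=(\omega_1,A_2(Y(p)-y))$. In PPMOM$_2$, (3.3) is trivial and we take $\eta^{(\mu)}=(0,-\nabla\psi(p))$. In both cases $|\eta^{(\mu)}|\le\max\{1,\|A_2\|/\beta\}\delta^{(\mu)}$. Finally, $(1+\gamma)\delta^{(\mu)}\le(\beta+1)\epsilon^{(\mu)}$. □

With zero tolerances, both algorithms generate an orbit of $M$, and $y^{(\mu)}=Y(w^{(\mu)})$.

## 4. Basic results

We call $(\hat x,\hat y,\hat p)$ a *feasible triple with gap* $\Delta$ if $A_1\hat x+A_2\hat y=b$ and

$$\Delta=f(\hat x)+g(\hat y)-d(\hat p)<\infty.$$

We then write $\hat w=(\hat x,\hat p)$. Weak duality gives $\Delta\ge0$, and (1.2) says that $\Delta$ can be made arbitrarily small. Put $\mathcal L(w)=\ell(x,Y(p),p)$.

**Proposition 3** *Let $M$ be given by (3.1). If $v=(u,s)\in M(w)$ and $v'=(u',s')\in M(w')$, then*

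$$\beta|Y(w)-Y(w')|^2\le\langle v-v',w-w'\rangle,\tag{4.1}$$

$$\mathcal L(w)-\mathcal L(w')\le\langle u,x-x'\rangle+\langle s',p'-p\rangle.\tag{4.2}$$

*For a feasible triple with gap $\Delta$, we also have*

$$\frac\beta2|Y(w)-\hat y|^2\le\Delta+\langle v,w-\hat w\rangle,\tag{4.3}$$

$$K(\lambda,w_0)\le2|w_0-\hat w|+2\sqrt{\lambda\Delta}\qquad\text{for all } w_0 \text{ and all } \lambda>0.\tag{4.4}$$

**Proof.** For arbitrary $\tilde x,\tilde y,\tilde p$,

$$\ell(\tilde x,\tilde y,p)\ge\mathcal L(w)+\langle u,\tilde x-x\rangle+\frac\beta2|\tilde y-Y(p)|^2,\qquad\ell(x,Y(p),\tilde p)=\mathcal L(w)+\langle s,p-\tilde p\rangle.$$

Estimate $\ell(x',Y(p'),p)$ by the first relation at $w$ and the second at $w'$. This gives (4.2) with the extra term $\frac\beta2|Y(w)-Y(w')|^2$ on the left. Adding the same inequality with $w$ and $w'$ exchanged gives (4.1).

Next, $\ell(\hat x,\hat y,p)=f(\hat x)+g(\hat y)$ and $\ell(x,Y(p),\hat p)\ge d(\hat p)$, so the two relations give (4.3). Apply (4.3) at $J_\lambda w_0$ and put $z=w_0-J_\lambda w_0$. We obtain $|z|^2\le\lambda\Delta+|z||w_0-\hat w|$, hence $|z|\le|w_0-\hat w|+\sqrt{\lambda\Delta}$. Proposition 1(i) yields (4.4). □

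In the rest of this section, $M$ is any maximal monotone mapping on $\mathcal X\times\mathcal P$ that satisfies (4.2) for some real function $\mathcal L$ on its domain. This class is preserved by exchanging the two spaces and replacing $\mathcal L$ by $-\mathcal L$. It is also preserved by the scaling $M\mapsto\sigma^{-1}M(\sigma\,\cdot)$, which divides orbits and the values of $K$ along them by $\sigma$.

Write $w_k=(x_k,p_k)$ and $v_k=(u_k,s_k)$. In the next two propositions we fix an orbit, an index $k$ and a number $\Lambda>0$, and assume

$$K(\alpha,w_0)\le\sqrt\alpha\qquad\text{for all }\alpha\ge\Lambda.\tag{4.5}$$

By Proposition 1, for every $\alpha\ge\Lambda$,

$$|w_i-J_\alpha w_i|\le\sqrt\alpha\ \text{ for all } i,\qquad|w(t)-w(t')|\le2\sqrt\alpha\ \text{ if }|t-t'|\le\alpha.\tag{4.6}$$

We also fix $\theta$ and $\lambda$ such that

$$0<\theta\le\tfrac1{32},\qquad\theta^8\lambda\ge\Lambda,\qquad K(\lambda,w_k)\ge32\theta\sqrt\lambda,\tag{4.7}$$

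and put $h=\theta^{-16}\lambda$. We first show that the $p$-component has to move in every time interval of length $h$ before $t_k$.

**Proposition 4** *Assume (4.5) and (4.7). Then $\gamma_i\le\theta^{-2}\lambda/1024$ for all $i\le k$. Every closed interval $I\subset[0,t_k]$ of length $h$ contains points $t_i,t_r$ with $|p_i-p_r|\ge\theta^3\sqrt\lambda$.*

**Proof.** Put $\tau=\theta^2\lambda$ and $h_0=\theta^{-2}\lambda$, and let $i\le k$. If $\gamma_i\ge\Lambda$, then (4.6) gives $|v_i|\le\gamma_i^{-1/2}$, and

$$32\theta\sqrt\lambda\le K(\lambda,w_k)\le\lambda|v_k|\le\lambda\gamma_i^{-1/2}.$$

Hence $\gamma_i\le h_0/1024$. If $\gamma_i<\Lambda$, the same bound follows from $\Lambda\le\lambda\le h_0/1024$.

Suppose now that $|p_i-p_r|<\theta^3\sqrt\lambda=\theta^2\sqrt\tau$ whenever $t_i,t_r\in I$. We shall find that averages of $\mathcal L$ decrease at an impossible rate.

Let $i_0$ be the first index with $t_{i_0}\in I$. Recursively, let $i_j$ be the first index with $H_j:=t_{i_j}-t_{i_{j-1}}\ge\tau$, as long as $t_{i_j}\in I$. Put $B_j=\{i_{j-1}+1,\dots,i_j\}$ and $\xi_j=x_{i_j}$. Let $\bar x_j$ and $\bar\ell_j$ be the means of $x_r$ and $\mathcal L(w_r)$ over $r\in B_j$, with weights $\gamma_r/H_j$. The indices other than $i_j$ have total weight less than $\tau/H_j$, so

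$$|\bar x_j-\xi_j|\le\frac\tau{H_j}\cdot2\sqrt{H_j}\le2\sqrt\tau.\tag{4.8}$$

Apply (4.2) to $w=w_q$ and $w'=w_r$, where $q\in B_l$ and $r\in B_j$, and average over $r$. By (2.3), the mean of $\langle s_r,p_r-p_q\rangle$ is at most $|p_{i_{j-1}}-p_q|^2/(2H_j)\le\theta^4/2$. Thus

$$\mathcal L(w_q)-\bar\ell_j\le\langle u_q,x_q-\bar x_j\rangle+\theta^4/2.$$

Multiply by $2\gamma_q$, sum over $q\in B_l$ and use (2.3) again. For all $j,l\ge1$ we obtain

$$2H_l\big(\bar\ell_l-\bar\ell_j-\theta^4/2\big)\le|\xi_{l-1}-\bar x_j|^2-|\xi_l-\bar x_j|^2.\tag{4.9}$$

Take $j\ge1$ with $t_{i_j}+h_0\in I$. By the bound on the $\gamma_i$ and Proposition 1(ii), (v), there is $r>i_j$ with $t_r\le t_{i_j}+h_0$ and $|w_r-w_{i_j}|\ge8\sqrt\tau$. Let $j'$ be the largest index with $i_{j'}\le r$. Then $t_r-t_{i_{j'}}<\tau$, so $|w_{i_{j'}}-w_{i_j}|\ge6\sqrt\tau$. In particular $j'>j$. The $p$-components differ by less than $\sqrt\tau$, so (4.8) gives $|\xi_{j'}-\bar x_j|\ge3\sqrt\tau$.

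Sum (4.9) over $l=j+1,\dots,j'$. The right-hand side is at most $4\tau-9\tau$, and $\sum H_l\le h_0=\theta^{-4}\tau$. Hence there is $l>j$ with

$$t_{i_l}\le t_{i_j}+h_0,\qquad\bar\ell_l\le\bar\ell_j-2\theta^4.$$

Since $t_{i_1}\le\min I+h_0$, this step can be repeated at least $h/(2h_0)=\theta^{-14}/2$ times, starting from $j=1$. We reach an index $j$ with $\bar\ell_1-\bar\ell_j\ge\theta^{-10}$. On the other hand, (4.9) with $l=1$ and (4.6) give

$$\bar\ell_1-\bar\ell_j\le\frac{\theta^4}2+\frac{2\sqrt{H_1}\cdot4\sqrt h}{2H_1}\le\frac{\theta^4}2+4\theta^{-9}<\theta^{-10}.$$

This is a contradiction. □

The chord just found is close to a direction in which the curve $p(t)$ has small total variation.

**Proposition 5** *Assume (4.5) and (4.7). For every closed interval $I\subset[0,t_k]$ of length $h$, there are a chord $a=p_i-p_r$ with $t_i,t_r\in I$ and a vector $e\in\mathcal P$ such that*

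$$|a|\le2\sqrt h,\qquad|e|\le3\sqrt h,\qquad\langle a,e\rangle\ge\theta^7\lambda,\qquad\int_I|\langle\dot p(t),e\rangle|\,dt\le\theta^{-14}h.$$

**Proof.** Take $a$ from Proposition 4. Put $\alpha=\theta^8\lambda$ and

$$c_1=(x^1,p^1)=J_\alpha w_i,\qquad c_2=(x^2,p^2)=J_\alpha w_r,\qquad e=p^1-p^2.$$

By (4.6), $|a|\le2\sqrt h$ and $|e-a|\le2\theta^4\sqrt\lambda\le|a|/2$. Hence $|e|\le3\sqrt h$ and $\langle a,e\rangle\ge|a|^2/2\ge\theta^7\lambda$. Also, each $M(c_j)$ contains a vector $(u^j,s^j)$ of norm at most $\alpha^{-1/2}$.

For $j=1,2$, let $\rho_j(t)=\frac12|w(t)-(x^1,p^j)|^2$. Let $t\in I\cap(t_{q-1},t_q)$. Since $\gamma_q\le h$, the mutual distances of $w(t),w_q,c_1,c_2$ are at most $2\sqrt{2h}+2\sqrt\alpha\le3\sqrt h$. In particular $0\le\rho_j\le9h$ on $I$. Adding (4.2) for the pairs $(w_q,c_1)$, $(c_1,c_j)$ and $(c_j,w_q)$ gives

$$-\langle v_q,w_q-(x^1,p^j)\rangle\le\langle s^1,p^1-p_q\rangle+\langle u^1,x^1-x^j\rangle+\langle s^j,p^j-p^1\rangle+\langle u^j,x^j-x_q\rangle.$$

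The right-hand side is at most $12\sqrt{h/\alpha}=12\theta^{-12}$. Since $w(t)=w_q+(t_q-t)v_q$, the left-hand side is at least $\dot\rho_j(t)$. Therefore

$$\int_I|\dot\rho_j|=2\int_I\max\{\dot\rho_j,0\}-\int_I\dot\rho_j\le24\theta^{-12}h+9h\le25\theta^{-12}h.$$

Finally, $\dot\rho_2-\dot\rho_1=\langle\dot p,e\rangle$ and $50\le\theta^{-2}$. □

We come to the key estimate. Each term of the sum below is at most $\sigma$, and the number of terms grows like $\log t_k$. Nevertheless the sum stays bounded.

**Proposition 6** *Let $\nu<\infty$, and suppose that $K(\lambda,w_0)\le\sigma\sqrt\lambda$ for all $\lambda\ge\Lambda>0$. Put $\lambda_j=4^j\Lambda$. Then, for every orbit starting at $w_0$ and every $k$,*

$$\sum_{j\ge0:\ \lambda_j\le t_k}\frac{K(\lambda_j,w_k)}{\sqrt{\lambda_j}}\le2408\,\nu\sigma.$$

**Proof.** The case $\sigma=0$ is trivial. By the two invariances noted above, we may assume $\sigma=1$ and $\nu=\dim\mathcal P$. Denote the terms of the sum by $\kappa_j\in[0,1]$. Fix an integer $n\ge6$ and put $\theta=2^{-n}$. We claim that

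$$\#\{j\mid\kappa_j\ge32\theta\}\le172\,n\nu.\tag{4.10}$$

Discard the first $4n$ and the last $8n$ indices of the sum. The remaining ones satisfy $\theta^8\lambda_j\ge\Lambda$ and $\theta^{-16}\lambda_j\le t_k$. It suffices to show that each residue class modulo $80n$ contains at most $2\nu$ remaining indices with $\kappa_j\ge32\theta$.

Let $\alpha_1<\dots<\alpha_N$ be the values $\lambda_j$ of these indices in one class. Each satisfies (4.7), and $\alpha_i/\alpha_{i+1}\le\theta^{160}$. Put $h_i=\theta^{-16}\alpha_i$. For each $i$, partition $[0,h_N]$ into intervals of length $h_i$. These partitions are nested, because the ratios of the $h_i$ are powers of 4.

Apply Proposition 5 with $\lambda=\alpha_i$ to each interval of the $i$th partition. Let $a_i(t)$ and $e_i(t)$ be the vectors belonging to the interval that contains $t$; they are defined except at finitely many $t$. The $N\times N$ matrix

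$$G_{ij}(t)=\alpha_i^{-3/4}\alpha_j^{-1/4}\langle a_i(t),e_j(t)\rangle$$

has rank at most $\nu$, and $G_{ii}(t)\ge\theta^7$.

We estimate the mean of $|G_{ij}(t)|$ over $[0,h_N]$. For $i>j$ we use $|\langle a_i,e_j\rangle|\le6\theta^{-16}\sqrt{\alpha_i\alpha_j}$. For $i<j$, the vector $e_j$ is constant on each interval $I'$ of the $i$th partition, and on that interval

$$|\langle a_i,e_j\rangle|\le\int_{I'}|\langle\dot p(t),e_j\rangle|\,dt.$$

By the last inequality of Proposition 5, the mean of $|\langle a_i,e_j\rangle|$ is therefore at most $\theta^{-14}h_i=\theta^{-30}\alpha_i$. In both cases the mean of $|G_{ij}|$ is at most

$$\theta^{-30}\min\{\alpha_i/\alpha_j,\alpha_j/\alpha_i\}^{1/4}\le\theta^{40|i-j|-30}.$$

Hence there is a $t$ with $\sum_{i\ne j}|G_{ij}(t)|\le4N\theta^{10}\le N\theta^7/2$. In at least $N/2$ rows, the absolute values of the off-diagonal entries sum to less than $\theta^7$. The principal submatrix on these rows is strictly diagonally dominant, hence nonsingular. Thus $N/2\le\nu$, which proves (4.10).

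Every positive $\kappa_j$ lies in $(2^{5-n},2^{6-n}]$ for some $n\ge6$. Consequently $\sum\kappa_j\le172\nu\sum_{n\ge6}n2^{6-n}=2408\nu$. □

## 5. Convergence

### 5.1. Convergence of the strongly convex block

We return to the mapping (3.1) and treat exact iterations first. Put $C=16000$; no attempt is made to optimize this constant.

**Proposition 7** *Let $\nu<\infty$, and let $(\hat x,\hat y,\hat p)$ be a feasible triple with gap $\Delta$. Every orbit satisfies*

$$\sqrt\beta\,|Y(w_k)-\hat y|\le C\nu\Big(\sqrt\Delta+\frac{|w_0-\hat w|}{\sqrt{\Gamma_k}}\Big),\qquad k\ge1.\tag{5.1}$$

*If $t_k\to\infty$, then, whether or not $\Gamma_k$ is bounded,*

$$\limsup_{k\to\infty}\sqrt\beta\,|Y(w_k)-\hat y|\le C\nu\sqrt\Delta.\tag{5.2}$$

**Proof.** Take any $\Lambda>0$ and put $\sigma=2\sqrt\Delta+2|w_0-\hat w|/\sqrt\Lambda$. By (4.4), the hypothesis of Proposition 6 holds. Fix $k$ and let

$$\lambda_j=4^j\Lambda,\qquad c_j=J_{\lambda_j}w_k,\qquad\kappa_j=K(\lambda_j,w_k)/\sqrt{\lambda_j}\le\sigma.$$

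Then $|w_k-c_j|\le\kappa_j\sqrt{\lambda_j}$, and $M(c_j)$ contains a vector of norm at most $\kappa_j/\sqrt{\lambda_j}$. Since $\kappa_{j+1}\le2\kappa_j$, (4.1) gives

$$\beta|Y(c_j)-Y(c_{j+1})|^2\le\frac{2\kappa_j}{\sqrt{\lambda_j}}\cdot5\kappa_j\sqrt{\lambda_j}=10\kappa_j^2.$$

Let $r\ge0$ be the first index with $\lambda_r>t_k$. By Proposition 1(iii),

$$|c_r-\hat w|\le|c_r-w_k|+|w_k-w_0|+|w_0-\hat w|\le\tfrac72\sigma\sqrt{\lambda_r}.$$

As $\Delta\le\sigma^2/4$, (4.3) yields $\beta|Y(c_r)-\hat y|^2\le8\sigma^2$. The triangle inequality and Proposition 6 now give

$$\sqrt\beta\,|Y(J_\Lambda w_k)-\hat y|\le\sqrt{10}\sum_{j<r}\kappa_j+\sqrt8\,\sigma\le7618\,\nu\sigma.\tag{5.3}$$

It remains to compare $Y(w_k)$ with $Y(J_\Lambda w_k)$.

Choose first $\Lambda=\Gamma_k$. Proposition 1(iv) gives $|v_k|\le\sigma/\sqrt\Lambda$, so $\beta|Y(w_k)-Y(J_\Lambda w_k)|^2\le2\sigma^2$ by (4.1). This proves (5.1), and also (5.2) when $\Gamma_k\to\infty$.

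Suppose next that $\Gamma_k$ is bounded and $t_k\to\infty$. Then $\gamma_k\to0$. Fix $\Lambda$. For all large $k$ there is $l$ with $\Lambda\le t_l-t_k\le2\Lambda$. Put $c=J_\Lambda w_k$ and $z=w_k-c$, so that $|z|\le\sigma\sqrt\Lambda$. For $k<i\le l$, (4.1) and Proposition 1(iii) give

$$\beta|Y(w_i)-Y(c)|^2\le\langle v_i,w_i-c\rangle+\frac{|z||w_i-w_k|}\Lambda\le\langle v_i,w_i-c\rangle+3\sigma^2.$$

By (2.3), the $\gamma_i$-weighted mean of $\langle v_i,w_i-c\rangle$ is at most $\sigma^2/2$. Hence $\sqrt\beta|Y(w_i)-Y(c)|\le2\sigma$ for some such $i$.

For $q\ge2$, (4.1) also gives

$$\beta|Y(w_q)-Y(w_{q-1})|^2\le\gamma_q\langle v_{q-1}-v_q,v_q\rangle\le\frac{\gamma_q}2\big(|v_{q-1}|^2-|v_q|^2\big).$$

By the Cauchy-Schwarz inequality, $\beta|Y(w_i)-Y(w_k)|^2\le\Lambda(|v_k|^2-|v_i|^2)$. This tends to zero as $k\to\infty$, because $|v_k|$ converges. Together with (5.3), the left-hand side of (5.2) is thus at most $7620\nu\sigma$. Letting $\Lambda\to\infty$ completes the proof. □

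We can now prove the main theorem.

**Theorem 1** *Suppose that $\nu<\infty$, $\sum\gamma^{(\mu)}=\infty$ and $\sum\epsilon^{(\mu)}<\infty$. Let $\{y^{(\mu)}\}$ be generated by PPMOM$_1$ or PPMOM$_2$.*

*(i) For every feasible triple $(\hat x,\hat y,\hat p)$ with gap $\Delta$,*

$$\limsup_{\mu\to\infty}|y^{(\mu)}-\hat y|\le C\nu\sqrt{\Delta/\beta}.$$

*(ii) If (1.2) holds, then $\{y^{(\mu)}\}$ converges in norm to a point $y^*$. The $y$-components of every feasible minimizing sequence of (1.1) converge to $y^*$. In particular, $y^*$ is the $y$-component of every optimal solution.*

**Proof.** (i) Fix $\mu_0$, and consider the orbit with $w_0=w^{(\mu_0)}$ and $\gamma_k=\gamma^{(\mu_0+k-1)}$. By (3.2) and nonexpansiveness of the resolvents,

$$|w^{(\mu_0+k)}-w_k|\le\sum_{\mu\ge\mu_0}\gamma^{(\mu)}|\eta^{(\mu)}|\qquad\text{for all }k.$$

The right-hand side tends to zero as $\mu_0\to\infty$, and the bound (5.2) does not depend on $w_0$. So (i) follows from (5.2), (3.3) and the Lipschitz continuity of $Y$.

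(ii) Let $\{(\hat x_n,\hat y_n)\}$ be a feasible minimizing sequence. By (1.2), we can choose $\hat p_n$ so that the gaps $\Delta_n$ tend to zero. By (i),

$$\limsup_{\mu,\mu'\to\infty}|y^{(\mu)}-y^{(\mu')}|\le2C\nu\sqrt{\Delta_n/\beta}$$

for every $n$. Hence $\{y^{(\mu)}\}$ is a Cauchy sequence. Its limit satisfies $|y^*-\hat y_n|\le C\nu\sqrt{\Delta_n/\beta}\to0$. □

### 5.2. Convergence of the Kuhn-Tucker residual

The next theorem supplements Theorem 1 by more standard arguments. Its parameter condition, and the convergence statement when a zero exists, are those of Brézis and Lions [5] for the proximal point algorithm.

**Theorem 2** *Suppose that a feasible triple exists, $\sum(\gamma^{(\mu)})^2=\infty$ and $\sum\epsilon^{(\mu)}<\infty$. Then both algorithms satisfy*

$$\mathrm{dist}\big(0,T_\ell(x^{(\mu)},y^{(\mu)},p^{(\mu)})\big)\to0.$$

*If a Kuhn-Tucker point exists, the iterates converge weakly to one. Otherwise $|(x^{(\mu)},p^{(\mu)})|\to\infty$. If (1.2) holds and $\nu<\infty$, then in either case $y^{(\mu)}\to y^*$ and $A_1x^{(\mu)}\to b-A_2y^*$, with $y^*$ as in Theorem 1.*

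**Proof.** Let $\{w_k\}$ be the orbit with $w_0=w^{(0)}$ and $\gamma_k=\gamma^{(k-1)}$. Proposition 1(iv) and (4.4) give $v_k\to0$. Put $D_\mu=|w^{(\mu)}-w_\mu|$. By (2.1) and (3.2),

$$D_{\mu+1}^2+(\gamma^{(\mu)})^2|v^{(\mu+1)}-v_{\mu+1}|^2\le\big(D_\mu+\gamma^{(\mu)}|\eta^{(\mu)}|\big)^2.$$

So $D_\mu$ is bounded and $\sum(\gamma^{(\mu)})^2|v^{(\mu+1)}-v_{\mu+1}|^2<\infty$. It follows that $\liminf|v^{(\mu)}|=0$.

For $\mu\ge1$ and $\gamma=\gamma^{(\mu)}$, we have $w^{(\mu)}=J_\gamma(w^{(\mu)}+\gamma v^{(\mu)})$. Hence $|w^{(\mu+1)}-w^{(\mu)}|\le\gamma|v^{(\mu)}-\eta^{(\mu)}|$, and $|v^{(\mu+1)}|\le|v^{(\mu)}|+2|\eta^{(\mu)}|$. Thus $|v^{(\mu)}|$ converges, and its limit is zero. With (3.3), this proves the first assertion.

The graph of $M$ is sequentially closed in the weak-strong topology [2]. Hence the limit of any weakly convergent subsequence of $\{w^{(\mu)}\}$ is a zero of $M$. If there is no zero, no subsequence is bounded.

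For each zero $w^*$, (3.2) gives $|w^{(\mu+1)}-w^*|\le|w^{(\mu)}-w^*|+\gamma^{(\mu)}|\eta^{(\mu)}|$, so these distances converge. If zeros exist, Opial's lemma [2] therefore shows that $w^{(\mu)}$ converges weakly to a zero $w^*=(x^*,p^*)$. By (4.1) and (3.3), $y^{(\mu)}\to Y(w^*)$, and $(x^*,Y(w^*),p^*)$ is a Kuhn-Tucker point.

The last assertion follows from the first one and Theorem 1. □

## 6. Counterexamples

All iterations in this section are exact. We write $y_k=Y(w_k)$ and denote coordinates by square brackets.

**Example 1 (the parameter conditions are necessary).** Let $x,y\in R$, $f=0$ and $g(y)=y^2/2$, with constraints $x=0$ and $y=0$. Then $M(x,p)=(-p[1],x,p[2])$, and

$$y_k=\frac{p_0[2]}{\prod_{i\le k}(1+\gamma_i)},\qquad x_k^2+p_k[1]^2=\frac{x_0^2+p_0[1]^2}{\prod_{i\le k}(1+\gamma_i^2)}.$$

Start with nonzero numerators. The conclusion of Theorem 1 fails whenever $\sum\gamma_i<\infty$, and that of Theorem 2 fails whenever $\sum\gamma_i^2<\infty$.

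This problem satisfies the perturbation hypothesis of [8]. The theorems of [8], which display no condition on the parameters, therefore need one. Theorem 2 recovers them for every parameter sequence for which they are valid.

**Example 2 (the gap must vanish).** Let $f$ be the indicator function of the self-dual cone

$$Q=\{x\in R^3\mid x[1]^2\le2x[2]x[3],\ x[2]\ge0,\ x[3]\ge0\}.$$

Let $g(y)=(y-1)^2/2$, with constraints $x[1]-y=0$ and $x[2]=0$. Every feasible point with $x\in Q$ has $y=0$, so the optimal value is $1/2$. The dual value is $0$. We show that $y_k\not\to0$ for every orbit with $t_k\to\infty$.

Here $y_k=1-p_k[1]$. The vector $n_k=-u_k-(p_k[1],p_k[2],0)$ lies in $Q$ and is orthogonal to $x_k$. Hence $\langle v_k,w_k\rangle=-y_k(1-y_k)$. If $y_k\to0$, then (2.3) with $c=0$ gives $|w_k|=o(\sqrt{t_k})$. Since $\sum_{i\le k}\gamma_iu_i=x_0-x_k$, the point $t_k^{-1}\sum_{i\le k}\gamma_in_i\in Q$ then has the coordinates

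$$-1+o(1),\qquad o(\sqrt{t_k}),\qquad o(1/\sqrt{t_k}).$$

This contradicts the definition of $Q$.

The last example shows that the dimension argument of Section 4 cannot be avoided. It uses a discretized wave equation with an absorbing end, and imitates the classical construction of unbounded functions in the Sobolev space $H^{1/2}(R)$.

**Proposition 8** *There is a problem (1.1) with $\mathcal X=\mathcal P=\ell^2$, $\mathcal Y=R$ and $g(y)=y^2/2$ that has a unique solution and satisfies (1.2), but for which the orbit with $w_0=0$ and $\gamma_k=1$ has $\limsup y_k=+\infty$.*

**Proof.** Take the constraints $y-x[1]=0$ and $x[j-1]-x[j]=0$ for $j\ge2$. Their only solution in $\ell^2\times R$ is $(0,0)$. Identify $w=(x,p)$ with the sequence $(p[1],x[1],p[2],x[2],\dots)$. Then $Y(w)=w[1]$ and $M(w)=Sw+(\partial f(x)\times\{0\})$, where

$$(Sw)[1]=w[1]-w[2],\qquad(Sw)[j]=w[j-1]-w[j+1]\quad(j\ge2).$$

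We have

$$\langle Sw,w'\rangle+\langle w,Sw'\rangle=2w[1]w'[1].\tag{6.1}$$

So $U=(\mathrm{Id}+S)^{-1}$ has norm at most one, and it commutes with $S$. Fix a smooth function $\chi\ge0$ that vanishes outside $(-1,1)$ and has $\chi(0)=1$. Below, $C'$ denotes constants depending only on $\chi$.

*A single pulse.* For $T\ge L\ge1$, put $\varphi(t)=\chi((t-1-2T)/L)$ and

$$z_k[j]=\tfrac12\{\varphi(j+2k)-(-1)^j\varphi(j-2k)\},\qquad a=z_0.$$

Then $a$ is supported on odd indices, $a[1]=0$, and $Sa$ is supported on even indices. Moreover,

$$|a|\le C'\sqrt L,\qquad|Sa|\le C'/\sqrt L.\tag{6.2}$$

By (6.1), for all $k$,

$$(U^ka)[1]^2=\langle U^kSa,U^ka\rangle\le C'.\tag{6.3}$$

Use the formula for $z_k[j]$ also at $j=0$, and let $e_1$ be the first unit vector. Then $z_k-z_{k-1}+Sz_k=r_k+\pi_ke_1$, where

$$r_k[j]=z_k[j]-z_{k-1}[j]+z_k[j-1]-z_k[j+1],\qquad\pi_k=\tfrac12\{\varphi(2k+1)-\varphi(2k)\}.$$

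The Taylor terms of order zero and one cancel in $r_k[j]$, and $r_k$ has at most $C'L$ nonzero entries. So $|r_k|\le C'L^{-3/2}$, while $|\pi_k|\le C'/L$.

Write $z_k-U^ka=E_k+E_k'$, where $E_0=E_0'=0$ and

$$E_k=U(E_{k-1}+r_k),\qquad E_k'=U(E'_{k-1}+\pi_ke_1).$$

Then $|E_k|\le C'kL^{-3/2}$. By (6.1),

$$|E_k'|^2-|E_{k-1}'|^2\le2\pi_kE_k'[1]-2E_k'[1]^2\le\pi_k^2/2,$$

so $|E_k'|\le C'\sqrt k/L$. Therefore

$$\big|(U^ka)[1]-\tfrac12\chi(2(k-T)/L)\big|\le C'L^{-1/4}\qquad\text{for }k\le L^{5/4}.\tag{6.4}$$

*Superposition.* For $n\ge1$, put $q_n=(n!)^3$, $k_n=4^{5q_n}$ and $\mathcal N_n=\{4q_n+1,\dots,5q_n\}$. These sets are disjoint, and the indices $i,j$ below range over their union. For $i\in\mathcal N_n$, let $a_i$ be the pulse with $L=4^i$ and $T=k_n$, and put $\alpha_i=(n!)^{-2}$. Then

$$\sum_{i\in\mathcal N_n}\alpha_i=n!,\qquad\sum_i\alpha_i^2=\sum_n\frac1{n!}<\infty.$$

Define

$$c=\sum_i\alpha_iSa_i,\qquad w_k=\sum_i\alpha_i(U^ka_i-a_i).$$

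Both series converge absolutely, by (6.2) and $|U^ka_i-a_i|\le k|Sa_i|$. We have $w_0=0$ and $w_{k-1}-w_k=Sw_k+c$. At $k=k_n$, apply (6.4) to the groups $\mathcal N_{n'}$ with $n'\ge n$, and (6.3) to the others. This gives

$$w_{k_n}[1]\ge\frac{n!}2-C'-C'\sum_{n'<n}n'!\ \longrightarrow\ \infty.$$

*The function $f$.* Put $\zeta=U^ka_j-a_j$. Since $a_i[1]=0$, (6.1) gives $\langle Sa_i,\zeta\rangle=-\langle a_i,S\zeta\rangle$. Thus

$$|\langle Sa_i,\zeta\rangle|\le2\min\{|Sa_i||a_j|,\ |a_i||Sa_j|\}\le C'2^{-|i-j|}.$$

Hence, for all $k$,

$$|\alpha_i\langle Sa_i,w_k\rangle|\le\Delta_i:=C'\sum_j\alpha_i\alpha_j2^{-|i-j|},$$

and $\sum_i\Delta_i\le3C'\sum_i\alpha_i^2<\infty$.

Regard $Sa_i$ and $c$ as elements of $\mathcal X$, and $a_i$ as an element of $\mathcal P$. Let $f(x)=\langle c,x\rangle$ if $|\alpha_i\langle Sa_i,x\rangle|\le\Delta_i$ for all $i$, and $f(x)=+\infty$ otherwise. This function is closed, proper and convex, and $c\in\partial f(x_k)$ for every $k$. So $\{w_k\}$ is the required orbit.

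The unique solution of the problem is $(0,0)$, with value $0$. For $\hat p_N=-\sum_{i\le N}\alpha_ia_i$ and $x\in\mathrm{dom}f$,

$$\ell(x,y,\hat p_N)=\sum_{i>N}\alpha_i\langle Sa_i,x\rangle+\frac{y^2}2\ge-\sum_{i>N}\Delta_i.$$

Letting $N\to\infty$ proves (1.2). □

## 7. Application to problems with multiple set constraints

Section 6 of [8] treats the problem

$$\begin{array}{ll}\text{minimize}&g(y)\\ \text{subject to}&y\in C_1\cap\dots\cap C_N,\end{array}\tag{7.1}$$

with closed convex sets $C_i\subset R^n$. We allow these closed sets to be given as images $C_i=B_iQ_i$, where $Q_i$ is a closed convex subset of a Hilbert space and $B_i$ is bounded and linear. Semidefinite representations are of this kind. Problem (7.1) takes the form (1.1) if $f$ is the indicator function of $Q_1\times\dots\times Q_N$ and the constraints are $B_ix_i-y=0$. The optimal $x_i$ may form unbounded sets. Multipliers may fail to exist already for two tangent discs.

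Assume only that $C_1\cap\dots\cap C_N$ meets $\mathrm{dom}\,g$. The value function

$$V(s_1,\dots,s_N)=\inf\{g(y)\mid y+s_i\in C_i,\ i=1,\dots,N\}$$

is convex, bounded below and finite at $0$. It is lower semicontinuous, because the $C_i$ are closed and $g$ has compact level sets. Since $d=-V^*$, we have $\sup d=V^{**}(0)=V(0)$. Thus (1.2) holds, and $\nu\le Nn$. By Theorem 1, the $y$-iterates of both algorithms converge to the solution of (7.1) whenever $\sum\gamma^{(\mu)}=\infty$ and $\sum\epsilon^{(\mu)}<\infty$. No constraint qualification is involved.

## 8. Concluding remarks

For $\nu<\infty$, nonsummable parameters and summable tolerances, condition (1.2) is enough for the strongly convex block of both algorithms to converge. We have not determined whether the linear dependence on $\nu$ in Theorem 1(i) is optimal. We make no claim that $x^{(\mu)}$ or the objective values converge when there is no Kuhn-Tucker point.

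The closest recent work on these algorithms is that of Li, Rockafellar and Sun [9], which builds on [3, 7]. It admits variable semidefinite metrics and needs no strong convexity. Its convergence theory, however, assumes that a zero exists and that the parameters have a positive or infinite limit [9, Assumptions 4.1 and 4.2]. Theorem 1 needs neither assumption.

Several authors have studied other methods in the absence of multipliers. For the classical method of multipliers, see Rockafellar [11] and Andrews, Carpentier and Taylor [1]; the latter also treat infeasible problems. That method is a proximal ascent method for the dual function, a property that is lost once $x$ has a proximal term. For the primal-dual hybrid gradient method, Malitsky [10, Theorem 1] shows that the cluster points of averaged iterates are optimal if the solution set is nonempty and bounded and the objective is bounded below. Ryu, Liu and Yin [12] put forward strong duality as the natural hypothesis for Douglas-Rachford splitting. When the optimal value is finite, they identify it with the limit of the running means and with the lower limit of the objective values. Theorem 1 adopts their hypothesis and obtains convergence of the unaveraged iterates of the strongly convex block.
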